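\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Aggregated Representatives for Distributed Support Vector Machines: Sharp Dimension-Free Rates for Recovery and Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representative Learning trains a support vector machine (SVM) on group means, or on Gaussian clouds centered at them, in place of raw observations. Its existing guarantees require groups of small diameter, which need not exist in high dimension. We determine what one exchange of such representatives can achieve in arbitrary dimension and under arbitrary heterogeneity, when each group must contain at least a fraction $1/M$ of its local class.

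Let $\tau=(\log M)^{-1/2}$, and let $\sigma$ be the scale of the Gaussian lifting. For fixed regularization, the optimal worst-case distance to the centralized weight vector has order $\tau^{r+1}/(\sigma+\tau)^{r+1/2}$, where $r=1$ for mean representatives and $r=2$ for clouds that also match the group covariance. Covariance information therefore improves the rate exactly when $\sigma\gg\tau$. The lower bound holds even for groups of three observations, with arbitrary overlaps and weights. The upper bound rests on a regularity lemma: any dataset in the unit ball can be grouped, in polynomial time, so that the residuals are $O(\tau)$-sub-Gaussian in every direction.

Prediction is much easier than recovery. For data separable with margin $\gamma$, the optimal worst-case misclassification rate of the hard-margin SVM trained on group means is $M^{-\Theta(\gamma)}$, up to constant factors. Groups cut out by random hyperplanes attain this rate.
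\end{abstract}

\section{Introduction}

When data held by several nodes cannot be pooled, each node must send something in their place. A simple choice is to divide the local observations into groups and release one average per group. The averages do not depend on a model and are sent only once. The recipient can pass them to an ordinary training procedure as weighted observations.

Representative Learning develops this idea for statistical estimation \citep{LY22,LW26}. \citet{CWL26} apply it to SVMs. They smooth the hinge loss by lifting each observation to a Gaussian cloud, and they replace each remote class by one clouded representative. In their experiments, the model-free Mean Representative (MR) predicts about as well as the centralized SVM, although its weight vector remains far from the centralized one. Their Score-Matching Representative (SMR), which is rebuilt during training, closes most of this gap. They leave open how the accuracy of richer representatives depends on their complexity and on local heterogeneity.

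The guarantee in \citet{CWL26} is proportional to the largest group diameter. In high dimension, and in kernel feature spaces, every pair of observations may be far apart. Such a bound then fails to improve however finely the data are grouped. It does not tell us whether averages can approach the centralized solution, or whether a cloud's covariance helps them to do so.

We answer these questions with matching upper and lower bounds. Suppose every group must contain at least a fraction $1/M$ of its local class. For a class of $N$ observations and a minimum group size $g$, this means $M=N/g$. Put $\tau=(\log M)^{-1/2}$. There are three results.
\begin{enumerate}[label=(\roman*)]
\item Every dataset in the unit ball has an efficiently computable grouping whose residuals are $O(\tau)$-sub-Gaussian in all directions (Lemma~\ref{lem:reg}). This takes the place of the small-diameter assumption.
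\item For lifting scale $\sigma$ and representatives that match $r\in\{1,2\}$ moments, the optimal worst-case error in the weight vector has order $\tau^{r+1}/(\sigma+\tau)^{r+1/2}$ (Theorems~\ref{thm:up} and~\ref{thm:low}, and Table~\ref{tab}). No other choice of bounded cloud covariances gives a rate that is polynomial in $M$.
\item For separable data with margin $\gamma$, the optimal worst-case misclassification rate lies between $cM^{-C\gamma}$ and $CM^{-c\gamma}$ (Theorems~\ref{thm:predup} and~\ref{thm:predlow}). The exponent is linear in $\gamma$, whereas (i) alone gives only $\gamma^2$.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Order of the optimal worst-case distance to the centralized weight vector.}\label{tab}
\begin{tabular}{lcc}
\toprule
Representative & Hinge loss, or $\sigma\lesssim\tau$ & Fixed small $\sigma>0$\\
\midrule
Group mean & $(\log M)^{-1/4}$ & $(\log M)^{-1}$\\
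Group mean and covariance & $(\log M)^{-1/4}$ & $(\log M)^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Literature Review}

\subsection{Aggregation: From Diameters to Regularity}

In statistical disclosure control, the release of group means under a minimum group size is called microaggregation \citep{DM02}. \citet{AY04} also retain group covariances. The closest dimension-free theory concerns the covariance lost by averaging. For data in the unit ball, \citet{BSV24} construct $M$ groups whose average within-group covariance has Frobenius norm $O(\sqrt{\log\log M/\log M})$. \citet{JSS23} obtain the optimal bound $O(\tau)$.

Used as a black box, that bound gives error $O(\tau^{1/2})$ in the hinge risk and $O((\log M)^{-1/8})$ in the SVM weight vector. Lemma~\ref{lem:reg} bounds the operator norm of the same covariance by $O(\tau^2)$. This implies the Frobenius bound, because the trace is at most one. The lemma also controls the whole tail of the residuals, which we need for the lifted loss. Its proof is an energy argument in the spirit of the weak regularity lemma \citep{FK99} and of the perceptron, combined with a weighted count of the cells. Exponential lower bounds for weak regularity partitions of graphs are due to \citet{CF12}.

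\subsection{Summaries for Support Vector Machines}

Cluster centers have long been used to accelerate SVM training, with clusters refined near the current decision boundary \citep{YYH03,PK16}. Those methods choose groups with knowledge of the model. \citet{ABLMW20} and \citet{LLW23} study unrestricted sketches of the SVM objective, whose size is polynomial in the inverse accuracy. In particular, a random sample of $m$ raw observations approximates the hinge risk on bounded parameter sets to $O(m^{-1/2})$ in any dimension. The logarithmic rates below are thus a cost of averaging, and they persist when communication is unlimited.

We borrow several proof ideas. As in \citet{ABLMW20}, our recovery lower bound uses a second party's observations to steer the optimizer. Lemma~\ref{lem:hash} adapts the random-hyperplane argument by which \citet{R14} reproved the rank bound of \citet{L16} in communication complexity. The example in Theorem~\ref{thm:predlow} is a direct sum of instances of the gap-orthogonality problem of \citet{S12}.

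\section{Aggregated Representatives for Distributed SVM}

We first define the objectives. We then treat recovery of the centralized solution, predictive accuracy, and kernels. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Lifted SVM and Clouded Representatives}

There are $n$ observations $(x_i,y_i)$ with $x_i\in\mathbb R^p$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. Both labels occur. The observations are distributed arbitrarily over any number of nodes. A \emph{block} is the set of observations with one label on one node.

Let $\xi$ be standard normal, with distribution function $\Phi$ and density $\phi$. For $\theta=(w,b)$, the lifted hinge loss of \citet{CWL26} with covariance $\sigma^2I$ is
\[
\ell(\theta;x,y)=\E(a+s\xi)_+=a\Phi(a/s)+s\phi(a/s),\qquad a=1-y(\ip wx+b),\quad s=\sigma\|w\|.
\]
It equals the hinge loss when $s=0$. The centralized objective is
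\[
F(\theta)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(\theta;x_i,y_i).
\]
The intercept is not regularized.

An \emph{$M$-aggregation} of a block of size $N$ is a partition into groups of size at least $N/M$. A group $G$ has mean $\mu_G$ and covariance $S_G=|G|^{-1}\sum_{i\in G}(x_i-\mu_G)(x_i-\mu_G)^\top$. Its representative carries the group's label, the weight $|G|$, and one of two clouds:
\[
\text{order }r=1:\ \ \mathcal N(\mu_G,\sigma^2I),\qquad\qquad
\text{order }r=2:\ \ \mathcal N(\mu_G,\sigma^2I+S_G).
\]
Order one is the clouded MR applied to $G$. The loss of a representative is the expected hinge loss under its cloud.

A receiving node forms $\tilde F$ from $F$ by replacing all remote observations with their weighted representatives. Let $\theta^*=(w^*,b^*)$ minimize $F$, and let $\tilde\theta=(\tilde w,\tilde b)$ minimize $\tilde F$. Both weight vectors are unique. They have norm at most $\sqrt{2/\lambda}$, because $F(0)=\tilde F(0)=1$. Throughout, $M\ge2$ is an integer, $\tau=(\log M)^{-1/2}$, and $P$ denotes averaging over a block.

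\subsection{Recovery of the Centralized Solution}

\subsubsection{Construction of the Groups}

\begin{lemma}[Sub-Gaussian regularity]\label{lem:reg}
Any points $x_1,\dots,x_N$ in the unit ball have an $M$-aggregation whose residuals $R_i=x_i-\mu_{G(i)}$ satisfy
\begin{equation}\label{eq:subg}
P\exp\left(\frac{\ip wR^2}{C\tau^2}\right)\le2\qquad\text{for every unit vector }w.
\end{equation}
A randomized algorithm finds one with probability at least $1-\beta$, using $O(MN(p+\log N)\log(2/\beta))$ arithmetic operations.
\end{lemma}

\begin{proof}
Put $L=\frac14\log M$. If $L<1$, a single group suffices, so assume $L\ge1$. Start with $z_i=x_i$. Call a pair $(w,t)$ \emph{violating} if
\[
\|w\|=1,\qquad t\ge L^{-1/2},\qquad P(\ip wz\ge t)\ge e^{-Lt^2}.
\]
While a violating pair exists, replace $z_i$ by $z_i-tw$ for every $i$ with $\ip w{z_i}\ge t$. This decreases $\|z_i\|^2$ by at least $t^2$. In particular, $\|z_i\|\le1$ and $t\le1$ throughout.

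Let $t_j$ be the threshold used in step $j$, and let $A_i$ be the set of steps that change $z_i$. Then $\sum_{j\in A_i}t_j^2\le1$. Averaging over $i$ gives $\sum_jt_j^2e^{-Lt_j^2}\le1$, and therefore
\[
\sum_je^{-Lt_j^2}\le L.
\]
The process thus stops within $Le^L$ steps. The number of sets $A$ of steps with $\sum_{j\in A}t_j^2\le1$ is at most
\[
\sum_A\exp\Big(L-L\sum_{j\in A}t_j^2\Big)=e^L\prod_j\big(1+e^{-Lt_j^2}\big)\le e^{2L}=\sqrt M .
\]
Group the points according to $A_i$. All points of a cell share the center $x_i-z_i$, which has norm at most $2$.

Cells with fewer than $N/M$ points together contain at most a fraction $M^{-1/2}=e^{-2L}$ of the data. Merge them into one of the other cells, and redefine their $z_i$ as $x_i$ minus that cell's center. These new vectors have norm at most $3$. For every unit $w$ and every $t\ge L^{-1/2}$,
\[
P(\ip wz\ge t)\le e^{-Lt^2}+e^{-2L}\mathbf 1\{t\le3\}\le2e^{-2Lt^2/9}.
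\]
Hence $z$ satisfies \eqref{eq:subg}. The residual $R$ is $z$ minus its group average, so Jensen's inequality gives \eqref{eq:subg} for $R$ with a larger constant.

It remains to find violating pairs, for which we use Maurey's sampling argument. For a nonempty index set $S$, let $m_S$ be the average of $z$ over $S$, and put $t_S=\sqrt{\log(e/P(S))/L}$. If $\|m_S\|\le4t_S$ for every $S$, then taking $S=\{\ip wz\ge t\}$ gives $P(S)\le e^{1-Lt^2/16}$ for $t>0$. We may then stop, at the cost of a larger $C$.

Otherwise fix $S$ with $\|m_S\|>4t_S$, so that $t_S<1/4$. Any unit $w$ that belongs to no violating pair satisfies
\begin{equation}\label{eq:nonviol}
\ip w{m_S}\le t_S+\frac1{P(S)}\int_{t_S}^\infty e^{-Lt^2}\,dt\le2t_S .
\end{equation}
Draw $l=\lceil t_S^{-2}\rceil\le\lceil L\rceil$ indices independently and uniformly, and let $\hat m$ be the average of their $z_i$. All of them lie in $S$ with probability $P(S)^l\ge e^{-2L}$. Given this event, $\E\|\hat m-m_S\|^2\le t_S^2$, so $\|\hat m-m_S\|\le\|m_S\|/2$ with probability at least $3/4$. Then $w=\hat m/\|\hat m\|$ has $\ip w{m_S}\ge\frac{\sqrt3}2\|m_S\|>2t_S$. By \eqref{eq:nonviol} it belongs to a violating pair, which sorting finds.

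Choose $l$ uniformly from $\{1,\dots,\lceil L\rceil\}$ in each trial. Stop after $CLe^{2L}(L+\log(2/\beta))$ consecutive unsuccessful trials. A union bound over the steps gives the success probability, and $L^4e^{3L}\le CM$ gives the operation count.
\end{proof}

\subsubsection{Upper Bound}

The groups of Lemma~\ref{lem:reg} do not depend on $\lambda$, on $\sigma$, or on the data of any other node.

\begin{theorem}[Dimension-free recovery]\label{thm:up}
Group every remote block as in Lemma~\ref{lem:reg}. For all $\lambda\in(0,1]$, $\sigma\in[0,1]$ and $r\in\{1,2\}$, representatives of order $r$ satisfy
\[
\|\tilde w-w^*\|\le\frac C\lambda\,\frac{\tau^{r+1}}{(\sigma+\tau)^{r+1/2}}.
\]
\end{theorem}

A Euclidean bound on the gradient error would lose a factor $\sigma^{-1/2}$. The proof instead measures that error against the curvature of the two objectives.

\begin{proof}
Treat the receiving node's own observations as singleton groups. Draw one of the $n$ observations uniformly, and let $y$, $G$, $\mu$ and $R$ be its label, group, group mean and residual. Let $\tilde R=0$ if $r=1$. If $r=2$, let $\tilde R\sim\mathcal N(0,S_G)$ given $G$. Then
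\[
F=\tfrac\lambda2\|w\|^2+\E\ell(\theta;\mu+R,y),\qquad
\tilde F=\tfrac\lambda2\|w\|^2+\E\ell(\theta;\mu+\tilde R,y).
\]
Given $G$, the vectors $R$ and $\tilde R$ have equal moments up to order $r$. By \eqref{eq:subg} and Jensen's inequality, for every fixed $q\ge2$,
\begin{equation}\label{eq:mom}
\|\ip vZ\|_{L^q}\le C_q\tau\|v\|,\qquad Z\in\{R,\tilde R\}.
\end{equation}

\emph{Small lifting.} The loss is $1$-Lipschitz in $a$, so $|F-\tilde F|\le C\tau\|w\|$. Consequently
\[
\tfrac\lambda2\|\tilde w-w^*\|^2\le F(\tilde\theta)-F(\theta^*)\le C\tau\lambda^{-1/2}.
\]
This proves the theorem when $\sigma$ is at most a constant multiple of $\tau$. We may now assume that $\kappa=\tau/\sigma$ is below a small absolute constant.

\emph{Derivatives along a segment.} Let $v=\tilde w-w^*$, and assume $v\ne0$. Dots denote derivatives in $u$ along $\theta^*+u(\tilde\theta-\theta^*)$, $0<u<1$. The weight vector vanishes for at most one $u$. Fix any other $u$. Then $s\le\sigma\sqrt{2/\lambda}$, $|\dot s|\le\sigma\|v\|$ and $\ddot s\ge0$. With $\zeta=a/s$,
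\begin{equation}\label{eq:der}
\dot\ell=\Phi(\zeta)\dot a+\phi(\zeta)\dot s,\qquad
\ddot\ell=\frac{\phi(\zeta)}s(\dot a-\zeta\dot s)^2+\phi(\zeta)\ddot s .
\end{equation}
At the point $x=\mu+tZ$, write $\zeta=\zeta_0+tU$ and $\dot a=\dot a_0+tV$, where $U=-y\ip wZ/s$ and $V=-y\ip vZ$. The quantities $\zeta_0$ and $\dot a_0$ depend only on the group. By \eqref{eq:mom}, $\|U\|_{L^q}\le C_q\kappa$ and $\|V\|_{L^q}\le C_q\kappa\sigma\|v\|$. Also,
\[
\partial_t^{r+1}\dot\ell=U^{r+1}\big[\phi^{(r)}(\zeta)(\dot a_0+tV)+\phi^{(r+1)}(\zeta)\dot s\big]+(r+1)U^rV\phi^{(r-1)}(\zeta).
\]
Expand $\dot\ell$ about $t=0$. The terms of order at most $r$ have the same expectation for $R$ and $\tilde R$. Therefore
\begin{equation}\label{eq:taylor}
|\dot F-\dot{\tilde F}|\le C\kappa^{r+1}\sigma\|v\|+\sum_{Z\in\{R,\tilde R\}}\ \sup_{0\le t\le1}\E\big|U^{r+1}\phi^{(r)}(\zeta_0+tU)\dot a_0\big|.
\end{equation}

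\emph{Comparison with curvature.} We claim that, for either choice of $Z$,
\begin{equation}\label{eq:claim}
\E\big|U^{r+1}\phi^{(r)}(\zeta_0+tU)\dot a_0\big|\le C\kappa^{r+1}\big(\E[\phi(\zeta_0+U)\dot a_0^2]\big)^{1/2}.
\end{equation}
For $Z=R$, the inequalities $|\phi^{(r)}(z)|\le Ce^{-3z^2/8}$ and $(z-z')^2\ge\frac23z^2-2z'^2$ give
\[
|\phi^{(r)}(\zeta_0+tU)|\le C\phi(\zeta_0+U)^{1/2}e^{3U^2/4}.
\]
Since $\kappa$ is small, \eqref{eq:subg} gives $\E[U^{2r+2}e^{3U^2/2}]\le C\kappa^{2r+2}$. The Cauchy--Schwarz inequality now yields \eqref{eq:claim}.

For $Z=\tilde R$, the conditional law of $U$ is $\mathcal N(0,\nu^2)$, where $\|\nu\|_{L^q}\le C_q\kappa$. We have $|\phi^{(r)}|^2\le C\phi$ and
\[
\E[\phi(\zeta_0+tU)\mid G]=\frac{\phi\big(\zeta_0/\sqrt{1+t^2\nu^2}\big)}{\sqrt{1+t^2\nu^2}}\le\sqrt{1+\nu^2}\;\E[\phi(\zeta_0+U)\mid G].
\]
Given $G$, the left side of \eqref{eq:claim} is thus at most $C\nu^{r+1}(1+\nu^2)^{1/4}|\dot a_0|\,\E[\phi(\zeta_0+U)\mid G]^{1/2}$. Applying Cauchy--Schwarz over $G$ proves \eqref{eq:claim}.

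At $t=1$ we have $\dot a_0=(\dot a-\zeta\dot s)+\zeta\dot s-V$. Hence, by \eqref{eq:der},
\[
\E[\phi(\zeta_0+U)\dot a_0^2]\le3s\,\E\ddot\ell(\theta;\mu+Z,y)+C\sigma^2\|v\|^2 .
\]
Put $\psi=\dot F+\dot{\tilde F}$. Its derivative $\dot\psi$ dominates $2\lambda\|v\|^2$ and both values of $\E\ddot\ell$. Combining the last display with \eqref{eq:taylor} and \eqref{eq:claim} gives
\[
|\dot F-\dot{\tilde F}|\le\rho\,\dot\psi^{1/2},\qquad\rho=C\kappa^{r+1}\sqrt{\sigma/\lambda}.
\]

\emph{Integration.} Convexity gives $\dot F\ge0\ge\dot{\tilde F}$ on the segment. Thus $|\psi|\le|\dot F-\dot{\tilde F}|$, and $\psi^2\le\rho^2\dot\psi$. Define $\psi$ by right derivatives at the possible exceptional point, so that it is increasing on $(0,1)$. If $\psi(u)>0$, then
\[
\frac1{\psi(u)}\ge\int_u^1\frac{\dot\psi}{\psi^2}\ge\frac{1-u}{\rho^2}.
\]
The same argument on $(0,u)$ gives $\psi(u)\ge-\rho^2/u$. It follows that $\frac23\lambda\|v\|^2\le\psi(2/3)-\psi(1/3)\le6\rho^2$. Hence $\|v\|\le C\kappa^{r+1}\sqrt\sigma/\lambda$, as required.
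\end{proof}

\subsubsection{Lower Bound}

The lower bound allows much more than partitions. An \emph{aggregate summary} of a block is any finite family of nonempty groups with nonnegative weights summing to the block size. The groups may overlap. We require only that groups with fewer than three observations carry at most one third of the weight.

In addition to orders one and two, we write $r=3$ for clouds $\mathcal N(\mu_G,\sigma^2I+T_G)$ in which the matrices $0\preceq T_G\preceq I$ are arbitrary and may depend on the whole block.

\begin{lemma}[A marginal that aggregation distorts]\label{lem:hard}
For every $M$ there are a number $h\asymp\tau$ and $3M$ points in the unit ball of dimension $O(\log M)$ such that
\begin{equation}\label{eq:iso}
P|\ip vx|\le C\sqrt h\,\|v\|\qquad\text{for all }v,
\end{equation}
and the following holds. Fix $\sigma\ge0$, $r\in\{1,2,3\}$ and an aggregate summary, and put $\varsigma=\sigma+h$. Let $X$ be drawn from the lifted data, and let $\tilde X$ be drawn from the weighted mixture of clouds. Then some coordinate $j$ and threshold $t$ satisfy
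\begin{gather}
|t|\le C\varsigma,\qquad\sigma+|t-x_{ij}|\ge c\varsigma\quad\text{for every }i,\label{eq:away}\\
\big|\Pr(\tilde X_j\le t)-\Pr(X_j\le t)\big|\ge c(h/\varsigma)^{r+1}.\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The data.} Let $N=3M$, $L=\lceil C\log M\rceil$ and $h=L^{-1/2}$. Draw $N$ independent uniform words of length $L$ over an alphabet of size $30$. Let $u_i\in\{0,1\}^{30L}$ be their indicator encodings, and put $x_i=h(u_i-\mathbf 1/30)$. Then $\|x_i\|\le1$ and $\ip{x_i}{x_{i'}}=\ip{u_i}{u_{i'}}/L-1/30$.

For $i\ne i'$, the product $\ip{u_i}{u_{i'}}$ is binomial with parameters $L$ and $1/30$. By the Chernoff and Markov inequalities, some realization satisfies
\[
\ip{u_i}{u_{i'}}\le L/15\quad(i\ne i'),\qquad
N^{-2}\sum_{i,i'}\ip{x_i}{x_{i'}}^2\le\frac2N+\frac2L\le Ch^2 .
\]
The second bound says that $P[xx^\top]$ has Frobenius norm at most $Ch$. This gives \eqref{eq:iso}.

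\emph{The coordinate.} For a group $G$, let $q_j$ be the group mean of $u_{ij}$, and put $\bar q=L^{-1}\sum_jq_j^2$. Since $\sum_jq_j=L$, Jensen's inequality gives $L^{-1}\sum_jq_j^3\ge\bar q^2$. Therefore
\[
L^{-1}\sum_jq_j(1-q_j)(1-2q_j)\ge(1-\bar q)(1-2\bar q).
\]
The right side is always at least $-1/8$. If $|G|\ge3$, then $\bar q\le1/3+1/15$ and the right side is at least $0.12$. Draw $G$ according to the weights. Averaging over the $30L$ coordinates, we find $j$ for which $q=q_j$ satisfies
\begin{equation}\label{eq:skew}
\E[q(1-q)]\ge\E[q(1-q)(1-2q)]\ge10^{-3}.
\end{equation}

Let $B=u_{ij}$ for a uniform index $i$. Let $\tilde B=q+\nu\xi$, where $\nu^2$ is $0$, $q(1-q)$ or $(T_G)_{jj}/h^2$ according as $r=1,2,3$. With an independent standard normal $\xi'$, define
\[
D(z)=\Pr(h\tilde B+\sigma\xi'\le z)-\Pr(hB+\sigma\xi'\le z).
\]
This is the difference in \eqref{eq:gap} at $t=z-h/30$.

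By \eqref{eq:skew}, $q$ is bounded away from $0$ and $1$ with probability bounded below. At distance $d$ from its center, a normal density is at most $1/d$, whatever its variance. Hence, for an absolute $c_0>0$,
\begin{equation}\label{eq:off}
\Pr\big(\dist(\tilde B,\{0,1\})\ge c_0\big)\ge c_0 .
\end{equation}
Put $\kappa=h/\sigma\in(0,\infty]$, and let $\kappa_0$ be a small absolute constant.

\emph{Case 1: $\kappa\le\kappa_0$ and $r\le2$.} Let $\Delta_l=\E\tilde B^l-\E B^l$. We have $B^r(1-B)=0$. On the other hand, $\E[\tilde B^r(1-\tilde B)]$ equals $\E[q(1-q)]$ if $r=1$ and $\E[q(1-q)(1-2q)]$ if $r=2$. Thus $\Delta_r-\Delta_{r+1}\ge10^{-3}$. Taylor's theorem gives
\[
D(\sigma z)=\sum_{l=1}^3\frac{(-\kappa)^l}{l!}\Delta_l\,\phi^{(l-1)}(z)+O(\kappa^4).
\]
The functions $\phi,\phi',\phi''$ are linearly independent on $\{-1,0,1\}$. At one of these three points, $|D(\sigma z)|\ge c\kappa^{r+1}-C\kappa^4$, which proves \eqref{eq:gap}. Since $\sigma\ge\varsigma/2$, \eqref{eq:away} also holds.

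\emph{Case 2: $\kappa\le\kappa_0$ and $r=3$.} Define
\[
f(x)=\int_0^x\phi(z)(e^z-1)(e^z-e^\eta)(e^z-e^\kappa)\,dz,
\]
with $\eta\in(0,\kappa)$ chosen so that $f(\kappa)=0$. The signs of $f'$ show that $f\ge0$ and that $f$ increases as its argument moves away from $[0,\kappa]$. As $\kappa\to0$, we have $\eta/\kappa\to1/2$ and
\[
\kappa^{-4}f(\kappa u)\to\phi(0)u^2(u-1)^2/4
\]
locally uniformly. So $\E f(\kappa\tilde B)\ge c\kappa^4$ by \eqref{eq:off}, while $f(\kappa B)=0$.

Since $\phi(z)e^{lz}=e^{l^2/2}\phi(z-l)$, the function $f$ is a constant plus a linear combination of $\Phi(l-x)$, $l=0,\dots,3$, with bounded coefficients. Hence $|D(l\sigma)|\ge c\kappa^4$ for one of these $l$. Again \eqref{eq:away} holds.

\emph{Case 3: $\kappa>\kappa_0$.} Now $\varsigma\asymp h$. It suffices to show that, for an absolute $c>0$, some $z$ has $|z|\le1/c$, $\dist(z,\{0,1\})\ge c$ and $|D(hz)|\ge c$. If this fails for every $c$, there is a sequence of instances with $D(hz)\to0$ for every $z\notin\{0,1\}$.

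Along a subsequence, $\sigma/h$ has a finite limit $\omega$, and $B$ converges in law to a Bernoulli variable $B_\infty$. Then $\tilde B+(\sigma/h)\xi'$ converges in law to $B_\infty+\omega\xi'$. Dividing characteristic functions shows that $\tilde B$ converges in law to $B_\infty$. This contradicts \eqref{eq:off}.
\end{proof}

We next build a second node that converts the discrepancy \eqref{eq:gap} into a displacement of the weight vector.

\begin{theorem}[Limit of aggregated representatives]\label{thm:low}
There are absolute constants $\lambda_0,\sigma_0,M_0>0$ with the following property. Let $M\ge M_0$, and let node $1$ hold the points of Lemma~\ref{lem:hard}, with label $+1$ and two additional zero coordinates. For every $\lambda\in(0,\lambda_0]$, $\sigma\in[0,\sigma_0]$, $r\in\{1,2,3\}$ and aggregate summary of node $1$, there is a dataset for node $2$ whose solution satisfies
\[
\|\tilde w-w^*\|\ge c\,\frac{\tau^{r+1}}{(\sigma+\tau)^{r+1/2}}.
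\]
\end{theorem}

\begin{proof}
Call $\Phi(a/s)$ the \emph{activity} of an observation. When $s=0$, this means $\mathbf 1\{a>0\}$ if $a\ne0$, and the chosen subgradient value in $[0,1]$ if $a=0$. Activity is a Lipschitz function of the angle of $(a,s)$. Hence, for $s,s'\ge0$ and $(a,s)\ne0$,
\begin{equation}\label{eq:calm}
|\Phi(a'/s')-\Phi(a/s)|\le C\,\frac{|a'-a|+|s'-s|}{|a|+s}.
\end{equation}

\emph{Construction of node 2.} Take $j$ and $t$ from Lemma~\ref{lem:hard}. We arrange that $\tilde\theta=(e_j,1-t)$ minimizes $\tilde F$. At this parameter, the average loss of the clouds has the subgradient $-(\tilde m,\tilde\alpha)$, where
\[
\tilde\alpha=\Pr(\tilde X_j\le t),\qquad\tilde m=\E[\tilde X\mathbf 1\{\tilde X_j\le t\}].
\]
We have $\|\tilde m\|\le2$, because $\E\ip v{\tilde X}^2\le3$ for unit $v$. Choose a unit vector $e_0\perp\tilde m$ in the span of the two additional coordinates.

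Let $N=3M$. Node $2$ holds $16N$ copies of a positive observation $x_+$ and $10N$ copies of a negative observation $x_-$. For a candidate $x_-$ in the unit ball, define in turn
\begin{gather*}
\tilde a_-=2-t+\ip{e_j}{x_-},\qquad\tilde\alpha_-=\Phi(\tilde a_-/\sigma),\qquad
\tilde\alpha_+=\frac{10\tilde\alpha_--\tilde\alpha}{16},\\
z=\Phi^{-1}(\tilde\alpha_+),\qquad x_+=\sqrt\varsigma\,e_0+(t-\sigma z)e_j .
\end{gather*}
Taking $\sigma_0$ small and $M_0$ large makes $\varsigma$ small. Then $\tilde a_-\ge\frac12$, $\tilde\alpha_-\in[\frac12,1]$, $\tilde\alpha_+\in[\frac14,\frac58]$ and $\|x_+\|\le C\sqrt\varsigma\le1$. At $\tilde\theta$, the activities of $x_+$ and $x_-$ can be taken to be $\tilde\alpha_+$ and $\tilde\alpha_-$. The optimality conditions for $\tilde F$ are
\begin{equation}\label{eq:kkt}
10\tilde\alpha_-=\tilde\alpha+16\tilde\alpha_+,\qquad
10\tilde\alpha_-x_-=\tilde m+16\tilde\alpha_+x_+-\big\{27\lambda+16\sigma\phi(z)+10\sigma\phi(\tilde a_-/\sigma)\big\}e_j,
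\end{equation}
where the last two terms in braces vanish if $\sigma=0$. The first condition holds by definition. The right side of the second is continuous in $x_-$, and has norm at most $5\le10\tilde\alpha_-$ when $\lambda$ and $\varsigma$ are small. Brouwer's theorem therefore gives a solution $x_-$ in the unit ball. With this choice, $\tilde w=e_j$.

\emph{The centralized solution.} Put $\delta=\|w^*-e_j\|$ and $\epsilon=\delta/\sqrt\varsigma\ge\delta$. We must show that $\epsilon\ge c(h/\varsigma)^{r+1}$, so we may assume that $\epsilon$ is below a small absolute constant. In the optimality conditions at $\theta^*$, let $\alpha_\pm$ be the activities of $x_\pm$, and let $\alpha$ be the average activity on node $1$. The components along $b$ and $e_0$ read
\begin{equation}\label{eq:kkt2}
10\alpha_-=\alpha+16\alpha_+,\qquad
27\lambda^*\ip{e_0}{w^*}=16\alpha_+\sqrt\varsigma-10\alpha_-\ip{e_0}{x_-},
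\end{equation}
where $0<\lambda^*\le\lambda+\sigma/\|w^*\|\le1$. By \eqref{eq:kkt}, $10\tilde\alpha_-\ip{e_0}{x_-}=16\tilde\alpha_+\sqrt\varsigma$. Since $|\ip{e_0}{w^*}|\le\delta$, we obtain
\begin{equation}\label{eq:ratio}
|\alpha_+/\tilde\alpha_+-\alpha_-/\tilde\alpha_-|\le C\epsilon .
\end{equation}

Let $a_\pm^*$ and $s^*$ be the values of $a$ and $s$ for $x_\pm$ at $\theta^*$, and put $\beta=a_+^*-zs^*$. Direct substitution gives
\[
\beta=-(b^*-\tilde b)+O(\varsigma\epsilon),\qquad a_-^*=\tilde a_--\beta+O(\delta).
\]
Use \eqref{eq:calm} and the monotonicity of activity in $a$. If $\beta>0$, then $\alpha_+\ge\tilde\alpha_+$ and $\alpha_-\le\tilde\alpha_-+C\delta$. If $\beta<0$, then $\alpha_+\le\tilde\alpha_+$ and $\alpha_-\ge\tilde\alpha_--C\delta$. If $\beta=0$, then $|\alpha_--\tilde\alpha_-|\le C\delta$. In each case, \eqref{eq:ratio} forces
\begin{equation}\label{eq:act}
|\alpha_+-\tilde\alpha_+|+|\alpha_--\tilde\alpha_-|\le C\epsilon .
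\end{equation}
The first equations of \eqref{eq:kkt} and \eqref{eq:kkt2} now give $|\alpha-\tilde\alpha|\le C\epsilon$.

By \eqref{eq:act}, $\alpha_+\in[\frac18,\frac34]$. Inverting $\Phi$ gives $|\beta|\le C\sigma\epsilon$; this includes $\sigma=0$, where a fractional activity forces $\beta=0$. Thus $|b^*-\tilde b|\le C\varsigma\epsilon$. At $\tilde\theta$, the average activity of the raw observations on node $1$ is $\Pr(X_j\le t)$. By \eqref{eq:calm}, \eqref{eq:away} and \eqref{eq:iso},
\[
|\alpha-\Pr(X_j\le t)|\le\frac C\varsigma\big(|b^*-\tilde b|+\sqrt h\,\delta+\sigma\delta\big)\le C\epsilon .
\]
Hence $|\tilde\alpha-\Pr(X_j\le t)|\le C\epsilon$, and \eqref{eq:gap} completes the proof.
\end{proof}

\begin{corollary}[Optimal recovery rate]\label{cor}
Fix $\lambda\in(0,\lambda_0]$ and $r\in\{1,2\}$. Consider deterministic rules by which each node chooses $M$-aggregations from its own data. Uniformly over $M\ge M_0$ and $\sigma\in[0,\sigma_0]$,
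\[
\inf_{\text{rules}}\ \sup_{\text{distributed datasets}}\|\tilde w-w^*\|\ \asymp_\lambda\ \frac{\tau^{r+1}}{(\sigma+\tau)^{r+1/2}}.
\]
The same holds for partitions of each block into at most $M$ groups of unrestricted sizes.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:up} gives both upper bounds. An $M$-aggregation of $3M$ points is an aggregate summary, so Theorem~\ref{thm:low} applies. In a partition of $6M$ points into at most $M$ groups, the groups of size one or two hold at most a third of the points. Theorem~\ref{thm:low} then applies with $2M$ in place of $M$.
\end{proof}

Accuracy $\varepsilon$ for the ordinary SVM therefore requires $M=\exp(\Theta(\varepsilon^{-4}))$, with or without group covariances. For a fixed lifting scale, the requirement is $\exp(\Theta(\varepsilon^{-1}))$ for means and $\exp(\Theta(\varepsilon^{-2/3}))$ for covariance-matched clouds. A bandwidth of the rule-of-thumb order $n^{-1/5}$ is much smaller than $\tau$ when $M\le n$, so it leaves the worst-case rate of the hinge loss unchanged.

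\begin{remark}[Larger groups]
Repeat each point of Lemma~\ref{lem:hard} $g$ times. A group of at least $3g$ observations gives weight at most $1/3$ to each distinct point, so the bound $\bar q\le1/3+1/15$ still holds. The lower bound thus applies to groups of size $3g$ in a block of size $3gM$, for every $g$.
\end{remark}

\subsection{Predictive Accuracy}

Suppose the pooled data have margin $\gamma$. That is, $y_i(\ip w{x_i}+b)\ge\gamma$ for all $i$, for some unit vector $w$ and some $b$. The receiving node computes the maximum-margin classifier $(\hat w,\hat b)$, with $\|\hat w\|=1$, from its own observations and the remote group means. This is the limit $\lambda\to0$ of the procedure above with $\sigma=0$ and $r=1$.

Lemma~\ref{lem:reg} bounds the error of this classifier by $2M^{-c\gamma^2}$. A better bound is possible, because the means need not be close to the observations that they replace. It is enough that one mean reaches almost as far as the data in each direction.

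\begin{lemma}[Group means reach every tail]\label{lem:hash}
Any points $x_1,\dots,x_N$ in the unit ball have an $M$-aggregation with the following property. For all $\gamma\in(0,1]$, unit vectors $w$ and thresholds $t$,
\[
P(\ip wx\ge t)\ge CM^{-c\gamma}\quad\Longrightarrow\quad\max_G\ip w{\mu_G}>t-\gamma .
\]
\end{lemma}

\begin{proof}
If $N\le M$, use singletons. Otherwise put $T=\lfloor c_1\log M\rfloor$, where $c_1$ is a small absolute constant. With suitable constants, the hypothesis is vacuous when $T\gamma<10$. It therefore suffices to treat
\[
T\gamma\ge10,\qquad P(\ip wx\ge t)\ge e^{-T\gamma/10}.
\]
Put $t_0=t-\gamma/2$. We may assume $t_0\in[-1,1]$, since every group works if $t_0<-1$. Let $\delta=6^{-T}/(2T)$.

\emph{One random group.} Map $x$ to the unit vector $\hat x=(x/2,\sqrt{1-\|x\|^2/4})$. Draw independent standard Gaussian vectors $g_1,\dots,g_T$, and set
\[
G=\{i:\ip{g_l}{\hat x_i}\ge0\text{ for all }l\}.
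\]
For the analysis, let $E$ be the event that $\ip{g_l}{(w,0)}\ge0$ for all $l$. The Gaussian orthant formula gives
\[
\Pr(i\in G,\ E)=\psi(\ip w{x_i})^T,\qquad\psi(z)=\frac14+\frac{\arcsin(z/2)}{2\pi}.
\]
On $[-1,1]$ we have $\psi\ge1/6$ and $(\log\psi)'\ge1/5$. Let $Z=\mathbf 1_E\,P[(\ip wx-t_0)\mathbf 1_G]$. Separate the points with $\ip wx\ge t$ from those with $\ip wx<t_0$, and discard the remaining nonnegative terms. This gives
\[
\E Z\ge\psi(t_0)^T\Big(e^{-T\gamma/10}\cdot\frac\gamma2\,e^{T\gamma/10}-\sup_{u>0}ue^{-Tu/5}\Big)
=\psi(t_0)^T\Big(\frac\gamma2-\frac5{eT}\Big)\ge\frac\gamma4\,6^{-T}\ge4\delta .
\]
Since $Z\le2P(G)\le2$, we have $Z\ge2\delta$ with probability at least $\delta$. On that event, $P(G)\ge\delta$ and $\ip w{\mu_G}>t_0$. Replace $G$ by the whole block whenever $P(G)<\delta$. The resulting random group does not depend on $(w,t,\gamma)$, always has $P(G)\ge\delta$, and satisfies $\Pr(\ip w{\mu_G}>t_0)\ge\delta$.

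\emph{All directions.} Draw $J=\lceil(50T/\delta)^2\rceil$ independent copies $G_1,\dots,G_J$. The function $\chi(z)=\min\{1,(1+Tz)_+\}$ is $T$-Lipschitz. Symmetrization and the contraction inequality \citep{LT91} give
\[
\E\sup_{\|w\|\le1,\,|t_0|\le1}\Big\{\E\chi(\ip w{\mu_G}-t_0)-\frac1J\sum_{j=1}^J\chi(\ip w{\mu_{G_j}}-t_0)\Big\}\le\frac{4T}{\sqrt J}.
\]
The supremum is nonnegative, so it is less than $\delta$ with probability at least $0.9$. On this event, every triple $(w,t,\gamma)$ under consideration has an index $j$ with $\ip w{\mu_{G_j}}>t_0-1/T$.

\emph{Disjoint groups.} Color the observations independently and uniformly with $0,\dots,J$. For $j\ge1$, let $G_j'$ consist of the members of $G_j$ with color $j$. Let $G_0'$ contain all other observations, which include those of color $0$.

Put $m_j=|G_j|/(J+1)\ge\delta N/(J+1)$. Both $\operatorname{Var}|G_j'|$ and $\E\|\sum_{i\in G_j'}(x_i-\mu_{G_j})\|^2$ are at most $m_j$. By Chebyshev's inequality and a union bound, except with probability $CJ^2T^2/(\delta N)$,
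\[
|G_0'|\ge\frac N{2(J+1)},\qquad|G_j'|\ge\frac{m_j}2,\qquad\|\mu_{G_j'}-\mu_{G_j}\|\le\frac1T\quad(1\le j\le J).
\]
The numbers $J$, $T$ and $1/\delta$ are at most $e^{CT}$, while $N>M\ge e^{T/c_1}$. For small $c_1$, the exceptional probability is below $0.1$ and all these groups have size at least $N/M$. Finally, $t_0-2/T>t-\gamma$.
\end{proof}

\begin{theorem}[Prediction from group means]\label{thm:predup}
Group every remote block as in Lemma~\ref{lem:hash}. If the pooled data have margin $\gamma$, then
\[
\frac1n\,\#\big\{i:y_i(\ip{\hat w}{x_i}+\hat b)\le\gamma/2\big\}\le CM^{-c\gamma}.
\]
\end{theorem}

\begin{proof}
Each mean lies in the convex hull of its class. Hence $(\hat w,\hat b)$ has margin at least $\gamma$ on all means and on the receiving node's observations. For a remote block with label $y$, apply Lemma~\ref{lem:hash} with $w=-y\hat w$, $t=y\hat b-\gamma/2$, and $\gamma/2$ in place of $\gamma$. Its conclusion would give a mean with margin less than $\gamma$. Its hypothesis must therefore fail, and averaging over the blocks proves the bound.
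\end{proof}

\begin{theorem}[Optimality of the margin exponent]\label{thm:predlow}
For every $M\ge2$ and $\gamma\in(0,1/64]$, there are a dataset for node $1$ and a random dataset for node $2$ whose union always has margin $\gamma$, such that the following holds. For every $M$-aggregation of node $1$, with probability at least $1/2$, the classifier computed by node $2$ misclassifies at least a fraction $cM^{-C\gamma}$ of the pooled data.
\end{theorem}

\begin{proof}
Let $m$ be the largest even integer not exceeding $1/(32\gamma)$. Put $l=\lceil C_1(\log M)/m\rceil$ and $D=ml$, where $C_1\ge16$ is a large absolute constant. Write $u\in\{-1,1\}^D$ as $(u_1,\dots,u_l)$ with $u_k\in\{-1,1\}^m$, and define the unit vector
\[
\Psi(u)=\frac1{m\sqrt l}\,(u_1u_1^\top,\dots,u_lu_l^\top).
\]
Node $1$ holds all $2^D$ points $x(u)=\Psi(u)/2$, with label $+1$. Draw $v$ uniformly from $\{-1,1\}^D$, and put $W=\Psi(v)$. Then
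\[
\ip W{x(u)}=\frac1{2m^2l}\sum_{k=1}^l\ip{u_k}{v_k}^2\ge0 .
\]
Node $2$ holds, with label $-1$, the orthogonal projections of these points onto the hyperplane $\ip Wz=-1/(16m)$. All points lie in the unit ball, and the margin is at least $1/(32m)\ge\gamma$.

Fix a group $G$, and let $\E_G$ denote averaging over it. Let $A$ be the block-diagonal matrix with blocks $\E_G[u_ku_k^\top]$. Then $A\succeq0$, $\tr A=D$, and $\ip W{\mu_G}=v^\top Av/(2m^2l)$.

Let $\Pi$ be the spectral projection of $A$ onto its eigenvalues above $8$. It is block diagonal and has rank at most $D/8$. For uniform $u$ and a standard Gaussian vector $g$,
\[
\E e^{u^\top\Pi u/4}=\E e^{\ip{\Pi g}u/\sqrt2}\le\E e^{\|\Pi g\|^2/4}\le2^{D/16}.
\]
The group contains at least a fraction $1/M$ of all $u$. Jensen's inequality therefore gives
\[
\tr(\Pi A)=\E_G[u^\top\Pi u]\le4\log\big(M2^{D/16}\big)\le D/2 .
\]
Thus $A'=(I-\Pi)A\preceq A$ has $\tr A'\ge D/2$, $\|A'\|\le8$ and $\|A'\|_F^2\le8D$. The Hanson--Wright inequality \citep{RV13} states that
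\[
\Pr\big(|v^\top A'v-\tr A'|>z\big)\le2\exp\big(-c\min\{z^2/\|A'\|_F^2,\ z/\|A'\|\}\big).
\]
Hence $v^\top Av\ge D/4$ except with probability $2e^{-cD}$. There are at most $M$ groups, and $D\ge C_1\log M$. With probability at least $1/2$, therefore,
\[
\eta=\min_G\ip W{\mu_G}\ge\frac1{8m}.
\]

The projection of a minimizing mean onto the hyperplane $\ip Wz=-1/(16m)$ lies in the convex hull of the negative observations. That mean and its projection form a closest pair between the two convex hulls. The maximum-margin hyperplane is consequently
\[
\ip Wz=\frac12\Big(\eta-\frac1{16m}\Big)\ge\frac1{32m}.
\]
It misclassifies every $x(u)$ with $|\ip{u_k}{v_k}|<\sqrt m/4$ for all $k$. For uniform $u$, these $l$ events are independent. Each has probability at least an absolute $c_2>0$: the probability is positive for every even $m$, and it has a positive limit by the central limit theorem. The misclassified fraction is at least $c_2^l/2\ge cM^{-C\gamma}$, because $m\ge1/(64\gamma)$.
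\end{proof}

\subsection{Kernel SVM}

No constant above depends on $p$. Suppose the nodes share a dictionary for a kernel with $K(x,x)\le1$. Let $\mathbf K$ be its Gram matrix, and let $\mathbf k(x)$ be the vector of kernel values between $x$ and the dictionary. The feature vector $\mathbf K^{-1/2}\mathbf k(x)$, formed with a pseudoinverse if necessary, is the projection of the kernel feature of $x$ onto the dictionary span, in orthonormal coordinates. Its norm is at most one. Theorems~\ref{thm:up} and~\ref{thm:predup} therefore hold for the shared-dictionary SVM with isotropic lifting. Errors and margins are then measured in the kernel norm, and the bounds do not depend on the dictionary size.

\section{Conclusion and Future Work}

\subsection{Conclusion}

One exchange of aggregated representatives approaches the centralized SVM as $M$ grows, uniformly over dimension and heterogeneity. The optimal rate for the weight vector is a power of $\log M$. Lifting improves that power once $\sigma\gg(\log M)^{-1/2}$, and only then does the group covariance improve it further. For separable data, the classification error instead decays as $M^{-\Theta(\gamma)}$. This is a worst-case counterpart of the gap between prediction and recovery that \citet{CWL26} observed for MR.

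\subsection{Future Work}

The lower bounds concern representatives that are centered at group means, built without feedback from other nodes, and used as training data. They do not cover SMR or other ways of decoding the messages. In Theorem~\ref{thm:low}, the second dataset is chosen after the summary. This loses nothing for deterministic rules, but for randomized rules it excludes only guarantees that hold for all partners at once.

Three quantitative questions remain. First, our recovery bounds do not match in $\lambda$. Second, when $\sigma\gg\tau$, freely designed covariances might improve the upper bound from $r=2$ to the value $r=3$ that Theorem~\ref{thm:low} permits. Third, the constant in the exponent $\Theta(\gamma)$ is unknown.

\end{document}
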